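# An Anchored Averaging Block Extended Bregman–Kaczmarz Method with Optimal Row and Column Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Kaczmarz methods treat inconsistent systems by reading columns of the matrix as well as rows. Their linear rates degenerate with the smallest singular value, and so do not show what the columns achieve on ill-posed problems. We determine this for least squares under a source condition of order $\nu\in(0,1]$. The smallest worst-case mean squared error attainable from $k$ rows and columns is of order $k^{-2\nu/(\nu+2)}$, while from rows alone it is of order $k^{-\nu/(\nu+2)}$. The lower bounds hold for all adaptive randomized algorithms. With constant relaxation parameters, the relaxed randomized averaging block extended Bregman–Kaczmarz method cannot improve on the row-only rate, and with its recommended parameters its worst-case error grows at least linearly in $k$. We give an anchored variant that attains the optimal rate. Its analysis covers every strongly convex objective and every smooth convex separable misfit, and uses no error bound.

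**Keywords.** Extended Kaczmarz method, Bregman–Kaczmarz, Anchoring, Ill-posed problems, Query complexity

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We study the combined optimization problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax\in\arg\min_{y\in\mathcal R(A)}g^*(b-y),\tag{1.1}$$

where $f$ is strongly convex and $g^*$ measures the data misfit. For $f=g^*=\frac12\|\cdot\|^2$ the solution is $A^\dagger b$. Adding $\lambda\|x\|_1$ to $f$ favours sparse least-squares solutions.

The randomized Kaczmarz method [1] solves consistent systems one row at a time. Zouzias and Freris [2] added a column iteration that identifies the inconsistent part of $b$. Du, Si and Sun [3] introduced averaged blocks into this scheme, and Schöpfer, Lorenz, Tondji and Winkler [4] carried it over to (1.1). Dong, Xiao, Yin and Yin [5] combined these ideas in the relaxed randomized averaging block extended Bregman–Kaczmarz (rRABEBK) method, and later gave an adaptive version [6]. They close [5] by asking for better ways to select the relaxation, and for choices of $f$ and $g^*$ that reach a wider class of inverse problems.

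The linear rates in these works depend on the smallest nonzero singular value of $A$ or on an error-bound constant. For a discretized inverse problem, they deteriorate as the mesh is refined. It is therefore unclear whether the column iteration helps on such problems, and how much it could help.

Row-action methods are better understood. Jin, Lu and Zhang [7] analyse stochastic mirror descent under a source condition, but a residual orthogonal to $\mathcal R(A)$ counts there as noise. Blanchard and Mücke [8] determine minimax rates for randomly sampled rows. Epperly, Goldshlager and Webber [9] give upper and lower bounds for row-access least squares. The lower bounds for matrix–vector products in [10] concern a different oracle and are stated in terms of the condition number. To our knowledge, the optimal dimension-free rate for access to both rows and columns was not known.

Our main result gives this rate. Let $e_k(\nu)$ be the minimax mean squared error for computing $A^\dagger b$ from $k$ rows and columns under a source condition of order $\nu$. Let $e_k^{\rm row}(\nu)$ be the same quantity for rows alone. Precise definitions are in Section 2.

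**Theorem 1.1.** *For every $\nu\in(0,1]$, with constants depending only on $\nu$,*

$$e_k(\nu)\asymp k^{-2\nu/(\nu+2)},\qquad e_k^{\rm row}(\nu)\asymp k^{-\nu/(\nu+2)}.$$

Column access thus gives exactly a quadratic saving. For $\nu=1$, a mean squared error $\varepsilon$ costs $\Theta(\varepsilon^{-3/2})$ rows and columns, against $\Theta(\varepsilon^{-3})$ rows. The first estimate is the new one. The second has the exponent familiar from [8], and we include a short proof because our algorithms know all of $b$ and may choose their rows.

The first rate is attained by an *anchored* version of rRABEBK, whose analysis extends to nonsmooth $f$ and nonquadratic $g^*$. Anchoring goes back to Halpern [11]. Griebel and Oswald [12] used it to obtain dimension-free $O(1/k)$ energy estimates for stochastic subspace correction, and our column iteration follows their idea. We need in addition an $O(1/k^2)$ estimate, on average, for its squared gradient, and a way to pass that estimate to the Bregman iteration.

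Section 2 fixes the notation and the access model. Section 3 shows the limits of constant relaxation. Section 4 presents and analyses the anchored method, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. The rows and columns are partitioned into blocks $\mathcal I_1,\dots,\mathcal I_s$ and $\mathcal J_1,\dots,\mathcal J_t$. The corresponding submatrices, assumed nonzero, are $A_{\mathcal I}$ and $A_{\mathcal J}$. Blocks are drawn independently with probabilities

$$p_{\mathcal I}=\|A_{\mathcal I}\|_F^2/\|A\|_F^2,\qquad q_{\mathcal J}=\|A_{\mathcal J}\|_F^2/\|A\|_F^2 .$$

Let $\beta\le1$ be the largest value of $\sigma_{\max}^2(\cdot)/\|\cdot\|_F^2$ over all row and column blocks. This is $\beta_{\max}$ in [5].

Throughout, $f:\mathbb R^n\to\mathbb R$ is $\mu_f$-strongly convex. The misfit $g^*$ is convex, has a $1/\mu_g$-Lipschitz gradient, and is a sum $g^*(y)=\sum_{\mathcal I}g^*_{\mathcal I}(y_{\mathcal I})$ over the row blocks. For a reference point $\hat x$, we abbreviate the Bregman distance by

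$$D(x^*)=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x).$$

**Lemma 2.1** ([4, Section 2], [13, Theorem 2.1.5]). *With $x=\nabla f^*(x^*)$, for all $h,y,y'$,*

$$D(x^*)\ge\tfrac{\mu_f}2\|x-\hat x\|^2,\qquad D(x^*+h)\le D(x^*)+\langle h,x-\hat x\rangle+\tfrac1{2\mu_f}\|h\|^2,\tag{2.1}$$

$$g^*(y')-g^*(y)-\langle\nabla g^*(y),y'-y\rangle\ge\tfrac{\mu_g}2\|\nabla g^*(y')-\nabla g^*(y)\|^2.\tag{2.2}$$

For $x\in\mathcal R(A^\top)$, let $\|x\|_{A,\nu}$ be the least norm of a vector $w$ with $x=(A^\top A)^{\nu/2}w$. Hölder's inequality in a basis of singular vectors gives

$$\|A^\top w\|_{A,\nu}\le\|A^\top w\|^{1-\nu}\|w\|^\nu .\tag{2.3}$$

**Definition 2.2.** The class $\mathcal P_\nu$ consists of all pairs $(A,b)$, of any size, with

$$\tfrac12\le\|A\|_F\le1,\qquad\|b\|\le1,\qquad\|A^\dagger b\|_{A,\nu}\le1 .$$

**Definition 2.3.** A *$k$-query algorithm* receives $n$ and $b$, reads at most $k$ entire rows or columns of $A$ in total, and returns $x\in\mathbb R^n$. Each row or column is either requested by its index, or drawn, together with its index, with probability proportional to its squared norm. Queries may be adaptive and randomized, and time and memory are unlimited. We set

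$$e_k(\nu)=\inf_{\text{algorithms}}\ \sup_{(A,b)\in\mathcal P_\nu}\mathbb E\|x-A^\dagger b\|^2 ,$$

and define $e_k^{\rm row}(\nu)$ by allowing only row queries.

## 3. The rRABEBK Method and Some Limitations

Starting from $z_0^*=b$ and $x_0^*=0$, the method of [5] draws $\mathcal J$ and $\mathcal I$ and computes

$$\begin{aligned}
z_{k+1}^*&=z_k^*-\frac{\alpha^{(z)}}{\|A_{\mathcal J}\|_F^2}A_{\mathcal J}A_{\mathcal J}^\top z_k,&z_k&=\nabla g^*(z_k^*),\\
x_{k+1}^*&=x_k^*-\frac{\alpha^{(x)}}{\|A_{\mathcal I}\|_F^2}A_{\mathcal I}^\top\big(A_{\mathcal I}x_k-b_{\mathcal I}+z^*_{k+1,\mathcal I}\big),\quad&x_k&=\nabla f^*(x_k^*).
\end{aligned}\tag{3.1}$$

In this section $f=g^*=\frac12\|\cdot\|^2$, the blocks have size one, and $\hat x=A^\dagger b$. The parameters recommended in [5] are then $\alpha^{(z)}=\alpha^{(x)}=1$.

**Theorem 3.1.** *Let $k\ge1$.*

*(a) Let $\alpha^{(z)}=\alpha^{(x)}=1$ and $\|A\|_F=1$. Suppose that $|\langle A_{:,j},b\rangle|\ge\kappa\|A_{:,j}\|$ for all $j$. If $A^\top A$ has $d_k$ eigenvalues in $[\frac1{4k},\frac1{2k}]$, then*

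$$\mathbb E\|x_k-\hat x\|^2\ge\kappa^2(d_k-1)/64 .$$

*(b) Let $\alpha^{(z)},\alpha^{(x)}\in(0,2)$ have minimum $\underline\alpha$. There is an absolute constant $c>0$ such that*

$$\sup_{\mathcal P_\nu}\mathbb E\|x_k-\hat x\|^2\ge c\max\{(1+\underline\alpha k)^{-\nu},\ \underline\alpha^2k\}\ge\tfrac c2\,k^{-\nu/(\nu+2)} .$$

*Proof.* All matrices below have $\|A\|_F=1$. Put $\alpha=\alpha^{(z)}$, $\gamma=\alpha^{(x)}$ and $H=A^\top A$. We have $z_k=b-Av_k$, where $v_0=0$ and

$$v_{k+1}=v_k+\alpha u_k+\Delta_k,\qquad u_k=H(\hat x-v_k),\qquad\Delta_k=\alpha\big(q_{j_k}^{-1}e_{j_k}e_{j_k}^\top-I\big)u_k .$$

Here $e_j$ is a coordinate vector, and the $\Delta_k$ are martingale differences. The mean $\tilde x_k$ of $x_k$ given all column choices satisfies $\tilde x_{k+1}=(I-\gamma H)\tilde x_k+\gamma Hv_{k+1}$. Solving both recursions, and using Jensen's inequality and orthogonality, we obtain

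$$\mathbb E\|x_k-\hat x\|^2\ge\|\mathbb Ex_k-\hat x\|^2+\sum_{i<k}\mathbb E\|\phi_{k-i}(H)\Delta_i\|^2,\tag{3.2}$$

where $\phi_l(h)=\gamma h\sum_{r=0}^{l-1}(1-\gamma h)^r(1-\alpha h)^{l-1-r}$.

(a) On the stated interval, $\phi_k(h)=kh(1-h)^{k-1}\ge1/8$. Also $\mathbb E\Delta_0\Delta_0^\top\succeq\kappa^2I-u_0u_0^\top$. The spectral subspace of the interval meets $u_0^\perp$ in dimension at least $d_k-1$, so the term $i=0$ of (3.2) gives the claim.

(b) For $n\ge2$ let

$$A=(2n)^{-1/2}\begin{pmatrix}\mathbf 1^\top\\ I_n\end{pmatrix},\qquad b=A\hat x .$$

Then $H$ has the eigenvalue $h_1=(n+1)/(2n)\in(\frac12,\frac34]$ on $\mathbf 1$, and $h=1/(2n)$ on $\mathbf 1^\perp$.

First take $n=\lceil\underline\alpha k\rceil+1$ and $\hat x\perp\mathbf 1$ with $\|\hat x\|^2=h^\nu$. Then $\mathbb Ex_k=c_k\hat x$, where

$$0\le c_k\le\big(1-(1-\gamma h)^k\big)\big(1-(1-\alpha h)^k\big)\le\underline\alpha kh\le\tfrac12 .$$

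The error is therefore at least $\frac14(2\underline\alpha k+4)^{-\nu}$. This gives the first term of the maximum, and also the second when $\underline\alpha k<1$.

Now let $\underline\alpha k\ge1$ and $\overline\alpha=\max(\alpha,\gamma)$. Take $n=\lceil\overline\alpha k\rceil+1\le3\overline\alpha k$ and $\hat x=\mathbf 1/(2\sqrt n)$, and let $\Pi$ project onto $\mathbf 1^\perp$. There are at least $1/(2\alpha)$ integers $i$ with $0\le i\le1/(2\alpha)\le k/2$. For each of them, $\phi_{k-i}(h)\ge\gamma hk/4$ and

$$\mathbb E\|\Pi\Delta_i\|^2=\alpha^2\,\mathbb E\big[(n-1)\|u_i\|^2-\|\Pi u_i\|^2\big]\ge\alpha^2(n-1)\|(I-\Pi)\mathbb Eu_i\|^2\ge\frac{\alpha^2n}{128},$$

because $\mathbb Eu_i=h_1(1-\alpha h_1)^i\hat x$. By (3.2), the error is at least $2^{-14}\alpha\gamma^2k^2/n\ge2^{-16}\underline\alpha^2k$. The last inequality in (b) follows by comparing $\underline\alpha k$ with $k^{1/(\nu+2)}$. ∎

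**Remark 3.2.** Part (a) applies to ordinary integral equations. If $\|b\|=1$ and the entries of $A$, and those of $b$, are positive with bounded ratios, then $\kappa$ is independent of the mesh. If the singular values behave like $Cj^{-a}$, then $d_k$ grows like $k^{1/(2a)}$ until the discretization scale is reached. The error thus grows even with exact data, and linear convergence takes effect only afterwards. Part (b) persists for every block size $\tau$, since replacing $(A,b)$ by $(A\otimes\mathbf 1\mathbf 1^\top/\tau,\ b\otimes\mathbf 1/\sqrt\tau)$ reproduces the same iteration.

## 4. The Proposed Method

### 4.1. An Anchored Averaging Block Extended Bregman–Kaczmarz Method

The growth in Theorem 3.1 comes from the sampling errors of the first column steps, which the row iteration later inverts. We make three changes to (3.1).

- Both dual iterates are pulled towards their starting points, so early errors are forgotten.
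- The row relaxation decreases slowly.
- The row step uses the gradient of the misfit, with the auxiliary variable as a control variate in the spirit of [14]. For least squares this is the usual row step.

> **Algorithm 4.1 (anchored RABEBK).** Choose $a_k\in(0,\frac12]$ such that $(k+3)a_k$ is nondecreasing. Set $z_0^*=b$ and $x_0^*=0$. For $k=0,1,\dots$:
>
> 1. With $\epsilon_k=4/(k+4)$, set $\bar z_k^*=(1-\epsilon_k)z_k^*+\epsilon_kb$ and $\bar x_k^*=(1-\epsilon_k)x_k^*$.
> 2. Set $\bar z_k=\nabla g^*(\bar z_k^*)$ and $\bar x_k=\nabla f^*(\bar x_k^*)$.
> 3. Draw $\mathcal J$ and set
> $$z_{k+1}^*=\bar z_k^*-\frac{\mu_g}{\beta\|A_{\mathcal J}\|_F^2}A_{\mathcal J}A_{\mathcal J}^\top\bar z_k .$$
> 4. Draw $\mathcal I$ and set
> $$x_{k+1}^*=\bar x_k^*+\frac{a_k\mu_f\mu_g}{\beta\|A_{\mathcal I}\|_F^2}A_{\mathcal I}^\top\big(\nabla g_{\mathcal I}^*(b_{\mathcal I}-A_{\mathcal I}\bar x_k)-\bar z_{k,\mathcal I}\big).$$
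>
> After $N$ iterations, return $x_N=\nabla f^*(x_N^*)$.

As in (3.1), an iteration reads one row block and one column block, and the iterates need $O(m+n)$ memory.

### 4.2. Convergence of the Anchored Method

Fix any reference point $\hat x\in\mathbb R^n$, and put

$$L=\beta\|A\|_F^2/\mu_g,\qquad r(x)=\nabla g^*(b-Ax),\qquad\hat z=r(\hat x),\qquad\delta=\|A^\top\hat z\| .$$

If $\hat x$ solves (1.1), then $\delta=0$, however inconsistent the system is. Allowing $\delta>0$ covers noisy data. The convex function

$$B(x)=g^*(b-Ax)-g^*(b-A\hat x)+\langle A^\top\hat z,x-\hat x\rangle$$

vanishes at $\hat x$ and has gradient $A^\top(\hat z-r(x))$. Applying (2.2) in both orders gives

$$B(x)\ge\tfrac{\mu_g}2\|r(x)-\hat z\|^2,\qquad\langle\nabla B(x),x-\hat x\rangle\ge B(x)+\tfrac{\mu_g}2\|r(x)-\hat z\|^2.\tag{4.1}$$

We start with the auxiliary sequence.

**Theorem 4.2.** *Let $\zeta_k=\bar z_k-\hat z$. For every $N\ge1$,*

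$$\mathcal E_N:=\sum_{k<N}(k+1)\,\mathbb E\Big[\frac{k+2}2\|A^\top\zeta_k\|^2+L\mu_g\|\zeta_k\|^2\Big]\le N\big(32L^2\|\hat x\|^2+(N+3)^2\delta^2\big).$$

*Proof.* As observed in [4], the column step is a coordinate descent step. We have $z_k^*=b-Av_k$ and $\bar z_k=r(\bar v_k)$, where $v_0=0$ and $\bar v_k=(1-\epsilon_k)v_k$. The vector $v_{k+1}$ arises from $\bar v_k$ by adding $A_{\mathcal J}^\top\bar z_k/(Lq_{\mathcal J})$ to the block $\mathcal J$.

On that block, $\nabla B$ has Lipschitz constant at most $Lq_{\mathcal J}$. Let $\mathbb E_k$ denote expectation given the first $k$ iterations. Since $A^\top\bar z_k+\nabla B(\bar v_k)=A^\top\hat z$,

$$\mathbb E_kB(v_{k+1})\le B(\bar v_k)+\frac{\langle\nabla B(\bar v_k),A^\top\bar z_k\rangle}L+\frac{\|A^\top\bar z_k\|^2}{2L}=B(\bar v_k)+\frac{\delta^2-\|\nabla B(\bar v_k)\|^2}{2L}.$$

Put $s_k=\mathbb E\|\nabla B(\bar v_k)\|^2=\mathbb E\|A^\top\zeta_k\|^2$, and let $C_k$ be the expectation of the right-hand side. Then $C_k\ge\mathbb EB(v_{k+1})\ge0$.

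Convexity gives

$$B(\bar v_k)+\epsilon_k\langle\nabla B(\bar v_k),\hat x\rangle\le B(\bar v_k+\epsilon_k\hat x)\le(1-\epsilon_k)B(v_k).$$

The second term on the left is at most $\|\nabla B(\bar v_k)\|^2/(4L)+L\epsilon_k^2\|\hat x\|^2$ in absolute value. With $C_{-1}=0$, it follows that

$$C_k+\frac{s_k}{4L}\le(1-\epsilon_k)C_{k-1}+L\epsilon_k^2\|\hat x\|^2+\frac{\delta^2}{2L}.$$

Multiply by $(k+4)^2$ and sum. Since $(k+4)^2-(k+1)(k+5)=2k+11$, we get

$$\sum_{k<N}\Big[(2k+11)C_k+\frac{(k+4)^2s_k}{4L}\Big]\le N\Big(16L\|\hat x\|^2+\frac{(N+3)^2\delta^2}{2L}\Big).\tag{4.2}$$

By (4.1), $L\mu_g\mathbb E\|\zeta_k\|^2\le2L\,\mathbb EB(\bar v_k)\le2LC_k+s_k$. Hence the $k$th term of $\mathcal E_N$ is at most $\frac12(k+1)(k+4)s_k+2L(k+1)C_k$. This is at most $2L$ times the $k$th term of (4.2). ∎

For the primary sequence, we measure the regularity of $\hat x$ by the defect of the penalized problem, as is done in variational regularization [15]:

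$$\Psi(T)=\max_x\{f(\hat x)-f(x)-TB(x)\}\ge0 .$$

**Theorem 4.3.** *Let $T_k=(k+3)a_k\mu_f/(4L)$. Let $\bar\Psi_N$ be the mean of $\Psi(T_0),\dots,\Psi(T_{N-1})$ with weights proportional to $(k+1)(k+2)$. Then*

$$\mathbb E\|x_N-\hat x\|^2\le\frac{8\bar\Psi_N}{3\mu_f}+\frac{3a_{N-1}^2\mathcal E_N}{NL^2}\le\frac{8\bar\Psi_N}{3\mu_f}+48a_{N-1}^2\Big(2\|\hat x\|^2+\frac{N^2\delta^2}{L^2}\Big).\tag{4.3}$$

*The first inequality holds whenever $\bar z_k$ in Step 4 is determined by the first $k$ iterations.*

*Proof.* Put $\gamma_k=a_k\mu_f/L$. The increment in Step 4 is $\gamma_kp_{\mathcal I}^{-1}A_{\mathcal I}^\top(r(\bar x_k)-\bar z_k)_{\mathcal I}$. Its conditional mean is $-\gamma_k(\nabla B(\bar x_k)+A^\top\zeta_k)$. Its conditional second moment is at most

$$\gamma_k^2L\mu_g\|r(\bar x_k)-\bar z_k\|^2\le2\gamma_k^2L\mu_g\big(\|r(\bar x_k)-\hat z\|^2+\|\zeta_k\|^2\big).$$

Insert these into (2.1). Since $\gamma_kL/\mu_f\le\frac12$, the second inequality in (4.1) absorbs the term containing $\|r(\bar x_k)-\hat z\|^2$. Young's inequality and (2.1) also give

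$$-\gamma_k\langle A^\top\zeta_k,\bar x_k-\hat x\rangle\le\frac{D(\bar x_k^*)}{k+3}+\frac{(k+3)\gamma_k^2}{2\mu_f}\|A^\top\zeta_k\|^2 .$$

With $Z_k=\frac{k+3}2\|A^\top\zeta_k\|^2+L\mu_g\|\zeta_k\|^2$, we obtain

$$\mathbb E_kD(x_{k+1}^*)\le\frac{k+4}{k+3}D(\bar x_k^*)-\gamma_kB(\bar x_k)+\frac{\gamma_k^2}{\mu_f}Z_k .\tag{4.4}$$

For the anchoring step, Fenchel's equality and inequality give

$$f^*(\bar x_k^*)=(1-\epsilon_k)\langle x_k^*,\bar x_k\rangle-f(\bar x_k)\le(1-\epsilon_k)f^*(x_k^*)-\epsilon_kf(\bar x_k).$$

Consequently,

$$D(\bar x_k^*)\le(1-\epsilon_k)D(x_k^*)+\epsilon_k\big(f(\hat x)-f(\bar x_k)\big)\le(1-\epsilon_k)D(x_k^*)+\epsilon_k\big(\Psi(T_k)+T_kB(\bar x_k)\big).$$

Substitute this into (4.4). The terms in $B(\bar x_k)$ cancel because $4T_k/(k+3)=\gamma_k$, and we are left with

$$\mathbb E_kD(x_{k+1}^*)\le\frac k{k+3}D(x_k^*)+\frac{4\Psi(T_k)}{k+3}+\frac{16T_k^2}{\mu_f(k+3)^2}Z_k .$$

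Multiply by $(k+1)(k+2)(k+3)$, take expectations and sum. As $T_k$ is nondecreasing,

$$N(N+1)(N+2)\,\mathbb ED(x_N^*)\le4\sum_{k<N}(k+1)(k+2)\Psi(T_k)+\frac{16T_{N-1}^2}{\mu_f}\mathcal E_N .$$

The weights sum to $N(N+1)(N+2)/3$. Together with (2.1) and $(N+2)/(N+1)\le3/2$, this gives the first inequality in (4.3). The second follows from Theorem 4.2 and $N+3\le4N$. ∎

**Corollary 4.4.** *(a) Suppose that the misfit attains its minimum over $\mathcal R(A)$, and let $\hat x$ solve (1.1). If $a_k\to0$ and $ka_k\to\infty$, then $\mathbb E\|x_N-\hat x\|^2\to0$.*

*(b) Suppose that $g^*$ is $1/L_g$-strongly convex, and that $(A^\top A)^{\nu/2}w\in\partial f(\hat x)$ for some $w$ and some $\nu\in(0,1]$. Choose*

$$a_k=\tfrac12\big(\beta/(k+3)\big)^{\nu/(\nu+2)} .$$

*Then, for every $N\ge1$,*

$$\mathbb E\|x_N-\hat x\|^2\le\Big[\frac{16\|w\|^2}{\mu_f^2}\Big(\frac{L_g\|A\|_F^2}{\mu_g}\Big)^{\nu}+24\|\hat x\|^2+\frac{12N^2\delta^2}{L^2}\Big]\Big(\frac\beta N\Big)^{2\nu/(\nu+2)}.\tag{4.5}$$

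*Proof.* (a) Here $\delta=0$, and $B$ is the excess misfit. Let $x_T$ attain $\Psi(T)$, so that $f(x_T)+TB(x_T)\le f(\hat x)$. Then $x_T$ is bounded, and its cluster points as $T\to\infty$ are feasible for (1.1). Hence $\liminf f(x_T)\ge f(\hat x)$ and $\Psi(T)\to0$. Now apply (4.3).

(b) Let $H=A^\top A$ and $u=H^{\nu/2}w$. Strong convexity of $f$ and $g^*$ gives

$$\Psi(T)\le\max_e\Big\{-\langle u,e\rangle-\frac{\mu_f}2\|e\|^2-\frac T{2L_g}\|Ae\|^2\Big\}\le\frac{\|w\|^2}2\sup_{h\ge0}\frac{h^\nu}{\mu_f+Th/L_g}\le\frac{\|w\|^2}{2\mu_f}\Big(\frac{\mu_fL_g}T\Big)^\nu.\tag{4.6}$$

With $\vartheta=2\nu/(\nu+2)$, it follows that

$$\Psi(T_k)\le\frac{4\|w\|^2}{\mu_f}\Big(\frac{L_g\|A\|_F^2}{\mu_g}\Big)^\nu\Big(\frac\beta{k+3}\Big)^\vartheta .$$

For $k<N$ and $\vartheta\le1$ we have $(k+2)(k+3)^{-\vartheta}\le(N+1)^{1-\vartheta}$. The weighted mean of $(k+3)^{-\vartheta}$ is therefore at most $\frac32N^{-\vartheta}$. Inserting this and $a_{N-1}^2\le\frac14(\beta/N)^\vartheta$ into (4.3) proves (4.5). ∎

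*Proof of the upper bounds in Theorem 1.1.* Take $f=g^*=\frac12\|\cdot\|^2$ and blocks of size one. On $\mathcal P_\nu$, (4.5) gives the error $40N^{-2\nu/(\nu+2)}$ from $2N$ queries. For a single query, the output $0$ suffices.

For rows alone, omit Step 3 and use $\bar z_k=0$. Then $\mathcal E_N=\frac12N(N+1)L\|\hat z\|^2$, where $\frac14\le L\le1$ and $\|\hat z\|\le1$. Choose $a_k=\frac12(k+3)^{-(\nu+1)/(\nu+2)}$. By (4.6), both terms of the first bound in (4.3) are $O(N^{-\nu/(\nu+2)})$. ∎

**Remark 4.5.** For $\delta=0$, the bound (4.5) involves neither the dimensions, nor a smallest singular value, nor the size of the inconsistency. It retains the speedup $1/\beta$ found in [5]. If blocks of size $\tau$ have $\beta=O(1/\tau)$, the iteration bound falls by a factor of order $\tau$, and the number of rows and columns read remains of optimal order.

**Remark 4.6.** Take the least-squares misfit, blocks of size one and $\|A\|_F=1$. Let $b=A\hat x+\xi$, where $\xi$ is white noise with $\mathbb E\|\xi\|^2=1$. Then $\mathbb E\delta^2=1/m$, and (4.5) with $N=\lceil\sqrt m\,\rceil$ gives the error $O(m^{-\nu/(\nu+2)})$. In the worst case, knowing all of $A$ gives no better order. Indeed, for Gaussian noise and $A^\top A=I_d/d$ with $d\approx m^{1/(\nu+2)}$, the Euclidean problem is that of estimating a normal mean in a ball. Its minimax risk has the classical order $\min(d^2/m,d^{-\nu})$; see [16].

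## 5. Lower Bounds

The main construction rests on a property of large two-way tables. After $r$ complete rows and $c$ complete columns have been read, the overall mean can still have variance of order $1/(rc)$. We stack $d$ such tables and hide one bit in the mean of each. An algorithm reads at most $k$ columns and, for most tables, $O(k/d)$ rows, so a shift of order $\sqrt d/k$ remains hidden.

For an integer $d$ to be chosen, set

$$M=\lceil d^{(1+\nu)/2}\rceil,\qquad\eta=\frac1{16M},\qquad K=\lceil8k/d\rceil .$$

Then

$$\tfrac1{32}\le\eta\,d^{(1+\nu)/2}\le\tfrac1{16}.\tag{5.1}$$

The hidden vector $\omega$ is uniform on $\{0,1\}^d$. The indices $1,\dots,m$ are split into $d$ known groups of equal size, and $l(i)$ is the group of $i$. A *sign* is a random variable with values $\pm1$. The *affinity* of two discrete laws $P,P'$ is $\sum_y\sqrt{P(y)P'(y)}$.

### 5.1. Two Auxiliary Lemmas

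The first lemma is Assouad's argument [16, Chapter 2], adapted to sequential queries.

**Lemma 5.1.** *Consider an algorithm that makes at most $k$ queries and whose initial information is independent of $\omega$. Suppose that the following holds for every $l$, every two values of $\omega$ that differ only in $\omega_l$, and every history possible under both that contains at most $K$ rows of group $l$. The two laws of the next answer*

- *have affinity at least $1-h_r$ for a row of group $l$,*
- *coincide for any other row,*
- *have affinity at least $1-h_c$ for a column.*

*If $Kh_r+kh_c\le1/32$, then every estimate of $\omega$ has at least $d/4$ wrong bits in expectation.*

*Proof.* Condition on the algorithm's own randomness. Fix $l$, and truncate the transcript just before a $(K+1)$st row of group $l$ is read. The affinity of the continuations of a history equals the sum, over next answers $y$, of $\sqrt{P(y)P'(y)}$ times the affinity of the continuations after $y$. By backward induction, the truncated transcripts have affinity at least $(1-h_r)^K(1-h_c)^k\ge31/32$. Their total variation distance is thus at most $\sqrt{1-(31/32)^2}\le1/4$.

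Any function of the truncated transcript therefore misses $\omega_l$ with probability at least $3/8$. Let $N_l$ be the number of rows read in group $l$. The algorithm's estimate agrees with such a function unless $N_l>K$. Since $\sum_l\Pr(N_l>K)\le k/K\le d/8$, the expected number of wrong bits is at least $3d/8-d/8$. ∎

For an integer $J\ge1$, let $\pi_J$ be the law on $\{-2M,\dots,2M\}$ with $\pi_J(u)\propto\exp(-32J\eta^2u^2)$. The next estimate is uniform over all observed sign patterns, which is what allows the queries to be adaptive.

**Lemma 5.2.** *Let $Q$ be a law proportional to $\pi_J(u)$ times at most $J$ factors of the form $1\pm\eta(u+t)$, with $|t|\le2M+1$. Then $Q$ and its shift by one have affinity at least $1-h(J)$, where*

$$h(J)=9J\eta^2+e^{-J/8}.$$

*Proof.* Write $Q=e^{-V}$, and extend $V$ to $[-2M,2M]$ by the same formula. Each factor is at least $\frac12$ there, so

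$$|V'(u)-64J\eta^2u|\le2J\eta,\qquad V''(u)\le68J\eta^2 .$$

Thus $V'\ge2J\eta$ on $[M,2M]$ and $V'\le-2J\eta$ on $[-2M,-M]$. In particular, $Q(\pm2M)\le e^{-2J\eta M}=e^{-J/8}$.

We use $(\sqrt a-\sqrt{a'})^2\le\frac14(a-a')\log(a/a')$ and sum by parts. The boundary terms are nonpositive by the signs of $V'$, so

$$\sum_{u=-2M}^{2M-1}\big(\sqrt{Q(u)}-\sqrt{Q(u+1)}\big)^2\le\frac14\sum_{|u|<2M}Q(u)\big(V(u+1)-2V(u)+V(u-1)\big)\le17J\eta^2 .$$

One minus the affinity equals half the sum on the left plus $\frac12(Q(-2M)+Q(2M))$. ∎

### 5.2. Algorithms That Read Rows and Columns

**Theorem 5.3.** *For each $\nu\in(0,1]$ there is $c_\nu>0$ such that $e_k(\nu)\ge c_\nu k^{-2\nu/(\nu+2)}$ for all $k\ge1$. Matrices of size polynomial in $k$ suffice.*

*Proof.* Since $e_k(\nu)$ is nonincreasing in $k$, we may assume that $k$ is large in terms of $\nu$. Set

$$d=\lceil8k^{2/(\nu+2)}\rceil,\qquad R=32k,\qquad n=2^{12}R^4,\qquad m=dn^2 .$$

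*Step 1: a random system.* Draw independent row effects $\rho_i\sim\pi_k$ and column effects $\chi_{jl}\sim\pi_K$, for $i\le m$, $j\le n$ and $l\le d$. Given these and $\omega$, draw independent signs $Y_i$ and $S_{ij}$ with respective means

$$\eta\rho_i\qquad\text{and}\qquad\eta\big(\rho_i+\chi_{j,l(i)}+\omega_{l(i)}\big).$$

Let $E\in\{0,1\}^{m\times d}$ indicate the groups, and put

$$A=\begin{pmatrix}S/\sqrt{mn}&E/\sqrt m\\ \mathbf 1^\top/\sqrt n&0\end{pmatrix},\qquad b=\begin{pmatrix}Y/\sqrt m\\1\end{pmatrix}.$$

Then $\|A\|_F^2=3$ and $\|b\|^2=2$. All row and column norms are deterministic, so an algorithm can simulate sampling queries by index queries. Only rows and columns of $S$ carry information.

*Step 2: $k$ queries to $A$ do not determine $\omega$.* We give the algorithm extra information. With row $i$ it receives $\rho_i'=\rho_i+\omega_{l(i)}$, and with column $j$ it receives $\chi_j'=\chi_j+\omega\in\mathbb Z^d$. The initial information $Y$ is independent of $\omega$.

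Let $I$ and $J$ be the sets of rows and columns read so far. The likelihood of the transcript is a product over the revealed entries. Hence, given $\omega$ and the transcript, the effects $\rho_i$ for $i\notin I$ and $\chi_{jl}$ for $j\notin J$ are independent, with laws

$$Q_i(u)\propto\pi_k(u)(1+Y_i\eta u)\prod_{j\in J}\big(1+S_{ij}\eta(u+\chi'_{j,l(i)})\big),$$

$$Q_{jl}(u)\propto\pi_K(u)\prod_{i\in I,\ l(i)=l}\big(1+S_{ij}\eta(u+\rho_i')\big).$$

These laws are functions of the transcript alone.

A new row $i$ returns $\rho_i'$, whose law is $Q_i$ shifted by $\omega_{l(i)}$. Given $\rho_i'$, its new entries are independent signs with means $\eta(\rho_i'+\sum_uuQ_{j,l(i)}(u))$, which do not involve $\omega$. Likewise, a new column $j$ returns independent values $\chi'_{jl}$ with laws $Q_{jl}$ shifted by $\omega_l$. Its new entries then have a conditional law that does not involve $\omega$.

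Before any query, $Q_i$ has at most $k$ factors. By Lemma 5.2, the hypotheses of Lemma 5.1 on the answers hold with $h_r=h(k)$ and $h_c=h(K)$. For large $k$ we have $K\le9k/d$, so (5.1) gives

$$Kh_r+kh_c\le\frac{162\,k^2}{256\,d^{\,2+\nu}}+Ke^{-k/8}+ke^{-K/8}.$$

The first term is below $1/100$. The others tend to zero because $K\asymp k^{\nu/(\nu+2)}$. Thus every estimate of $\omega$ has at least $d/4$ wrong bits in expectation.

*Step 3: a regular approximate solution that encodes $\omega$.* Let $\sigma^2=\mathbb E(\eta\chi_{jl})^2\le1/64$ and $\theta=-\eta\omega/(1+\sigma^2)$, so that $\|\theta\|^2\le d\eta^2\le1$. Define

$$w_0=\begin{pmatrix}0\\1\end{pmatrix},\qquad w_1=\begin{pmatrix}dE\theta/\sqrt m\\-\eta\langle\theta,\omega\rangle\end{pmatrix},\qquad\hat x=A^\top(w_0+w_1).$$

Then $\|A^\top w_0\|=1$ and $\|w_1\|^2\le2d^2\eta^2$. The last $d$ coordinates of $\hat x$ are exactly $\theta$. With $X_j=1+\eta\langle\theta,\chi_j\rangle$, put

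$$x^\circ=\begin{pmatrix}X/\sqrt n\\\theta\end{pmatrix},\qquad y^\circ=\begin{pmatrix}\eta\rho/\sqrt m\\1\end{pmatrix},$$

and let $P$ project onto $\mathcal R(A)$. For fixed $\omega$, we make three variance computations.

First, given $\chi$, each of the first $n$ coordinates of $\hat x$ is a constant plus a sum of independent terms over $i$. Its mean is $x_j^\circ$ and its variance is at most $d\|\theta\|^2/(mn)$. Hence

$$\mathbb E\|\hat x-x^\circ\|^2\le d/m,\qquad\mathbb E\|A^\top w_1\|^2\le(1+\sigma^2+d/m)\|\theta\|^2\le2d\eta^2 .$$

Second, for $i\le m$ and $l=l(i)$ we have $\sqrt m\,(Ax^\circ)_i=\frac1n\sum_jS_{ij}X_j+\theta_l$. Given $\rho$, the terms of the sum are independent. The mean of this expression is

$$\eta\rho_i+\eta\omega_l+\sigma^2\theta_l+\theta_l=\eta\rho_i ,$$

and its variance is at most $2/n$. The last coordinate of $Ax^\circ$ has mean $1$ and variance at most $1/n$. Hence $\mathbb E\|Ax^\circ-y^\circ\|^2\le3/n$.

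Third, given $A$ and $\rho$, the entries of $b-y^\circ$ are independent and centred, with variance at most $1/m$. Hence $\mathbb E\|P(b-y^\circ)\|^2\le(n+d)/m$.

Together, these show that $\varrho=\|P(b-y^\circ)\|+\|y^\circ-A\hat x\|$ satisfies $\mathbb E\varrho^2\le24/n$. By Markov's inequality, the event

$$\mathcal G=\big\{\varrho\le1/(2R^2),\ \|A^\top w_1\|\le8\sqrt d\,\eta\big\}$$

has probability at least $15/16$. Write $b-A\hat x=\xi+z$ with $\xi\in\mathcal R(A)$ and $A^\top z=0$. Since $\|b-y^\circ\|\ge7/8$, on $\mathcal G$ we have

$$\|\xi\|\le\varrho,\qquad\|z\|\ge\tfrac78-\varrho\ge\tfrac12,\qquad\|\hat x\|\ge(A\hat x)_{m+1}\ge1-\varrho\ge\tfrac12 .\tag{5.2}$$

*Step 4: making the solution exact.* We form an $R\times R$ array of copies of $A/R$ and alter one tile. Assume that $\mathcal G$ holds. By (5.2), there is $t\in[0,\frac12]$ with $t(1-t)\|z\|^2=R(R-1)\|\xi\|^2$. Set

$$u=R\xi+tz,\qquad\Delta=u\hat x^\top/\|\hat x\|^2 .$$

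The choice of $t$ gives $\langle u,\xi+z-u\rangle=0$. It also gives $\|u\|^2\le2R^2\varrho^2$, so $\|\Delta\|_F\le\|A\|_F/R$.

Let $v=\mathbf 1/\sqrt R\in\mathbb R^R$. Draw $i_0,j_0$ uniformly from $\{1,\dots,R\}$, independently of everything else, and define

$$\mathbf A_0=vv^\top\otimes A,\qquad\mathbf A=\mathbf A_0+e_{i_0}e_{j_0}^\top\otimes\Delta,\qquad\mathbf b=v\otimes b,\qquad\mathbf x=v\otimes\hat x .$$

The residual is $\mathbf b-\mathbf A\mathbf x=v\otimes(\xi+z)-R^{-1/2}e_{i_0}\otimes u$. Therefore

$$\mathbf A^\top(\mathbf b-\mathbf A\mathbf x)=v\otimes A^\top(\xi+z-u/R)+R^{-1/2}e_{j_0}\otimes\Delta^\top(\xi+z-u)=0 .$$

Let $v'$ have the entry $0$ at $i_0$ and $\sqrt R/(R-1)$ elsewhere. Then $\|v'\|\le\sqrt2$, and $\mathbf A^\top(v'\otimes w)=v\otimes A^\top w$ for every $w$. Thus $\mathbf x\in\mathcal R(\mathbf A^\top)$, and so $\mathbf x=\mathbf A^\dagger\mathbf b$. Applying (2.3) to $v'\otimes w_0$ and $v'\otimes w_1$, and then (5.1), gives

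$$\|\mathbf x\|_{\mathbf A,\nu}\le\sqrt2+(8\sqrt d\,\eta)^{1-\nu}(2d\eta)^\nu\le\sqrt2+8\eta d^{(1+\nu)/2}\le2 .$$

Also $1\le\|\mathbf A\|_F\le2$. Hence $(\mathbf A/2,\mathbf b/8)\in\mathcal P_\nu$, with solution $\mathbf x/4$.

*Step 5: the altered tile is rarely seen.* We couple the runs of an algorithm on $\mathbf A/2$ and on $\mathbf A_0/2$, both with data $\mathbf b/8$. A sampling query amounts to drawing an entry with probability proportional to its square and returning its row or column. For either matrix, this entry lies in the tile $(i_0,j_0)$ with probability at most $4/(R^2-1)$. Outside the tile, its conditional law is the same for both matrices.

The run on $\mathbf A_0/2$ is independent of $(i_0,j_0)$, so each row or column it reads meets the tile with probability $1/R$. The probability that $\mathcal G$ fails or that the runs differ is therefore at most

$$\frac1{16}+\frac kR+\frac{4k}{R^2-1}\le\frac18 .$$

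Given the output $x$, estimate $\omega$ by rounding the last $d$ coordinates of $4(v^\top\otimes I)x$ to $\{0,-\eta/(1+\sigma^2)\}$. The run on $\mathbf A_0/2$ can be simulated with $k$ queries to $A$, so by Step 2 it gives at least $d/4$ wrong bits in expectation. The run on $\mathbf A/2$, counted only on $\mathcal G$, then gives at least $d/8$.

Each wrong bit contributes at least $\eta^2/5$ to $\|4(v^\top\otimes I)x-\hat x\|^2$, which is at most $16\|x-\mathbf x/4\|^2$. Some instance in $\mathcal P_\nu$ therefore has mean squared error at least $d\eta^2/640$. By (5.1), this is at least a constant times $d^{-\nu}\asymp k^{-2\nu/(\nu+2)}$. The matrix has size $R(m+1)\times R(n+d)$, which is polynomial in $k$. ∎

### 5.3. Algorithms That Read Only Rows

**Proposition 5.4.** *There is an absolute constant $c>0$ such that $e_k^{\rm row}(\nu)\ge c\,k^{-\nu/(\nu+2)}$.*

*Proof.* Take $d=\lceil k^{1/(\nu+2)}\rceil\le k$, and let $m\ge128d^2/\eta^2$ be a multiple of $d$. Given $\omega$, draw independent signs $S_i$ with means $\eta\omega_{l(i)}$. Let $A\in\mathbb R^{m\times d}$ have the rows $S_ie_{l(i)}^\top/\sqrt m$, and let $b=\mathbf 1/\sqrt m$.

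Then $A^\top A=I/d$, and $\hat x=A^\dagger b$ consists of the group means of the signs. Thus $\mathbb E\|\hat x-\eta\omega\|^2\le d^2/m$, and $\|\hat x-\eta\omega\|\le\eta/4$ with probability at least $7/8$. On this event, $\|\hat x\|_{A,\nu}\le2\eta d^{(1+\nu)/2}\le1$, so $(A,b)\in\mathcal P_\nu$.

Signs with means $0$ and $\eta$ have affinity $\frac12(\sqrt{1+\eta}+\sqrt{1-\eta})\ge1-\eta^2/2$. Since $K\le9k/d$, (5.1) gives $K\eta^2/2\le9/512$. Lemma 5.1 therefore applies with $h_c=0$. Rounding the output to $\{0,\eta\}^d$ gives at least $d/8$ wrong bits in expectation, counted on the event above. Each contributes at least $\eta^2/16$ to the squared error. The bound $d\eta^2/128$ and (5.1) finish the proof. ∎

This completes the proof of Theorem 1.1.

## 6. Conclusion

For ill-posed least-squares problems, access to columns squares the best attainable worst-case rate. The rRABEBK method with constant relaxation does not realize this gain. Anchoring, together with a slowly decreasing row relaxation, does. The same method converges for every strongly convex objective and every smooth convex separable misfit that attains its minimum.

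The lower bounds concern the Euclidean case of (1.1) and the worst case over all singular value profiles. Special objectives or rapidly decaying singular values may allow more. We claim no linear rate for the anchored iteration, although its dual iterates stay in $\mathcal R(A^\top)$ and $b+\mathcal R(A)$ and so are admissible starting points for (3.1). Our choice of relaxation uses $\nu$, and a data-driven choice remains to be found.

## References

[1] T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, J. Fourier Anal. Appl. 15 (2009).

[2] A. Zouzias and N. M. Freris, *Randomized extended Kaczmarz for solving least squares*, SIAM J. Matrix Anal. Appl. 34 (2013).

[3] K. Du, W.-T. Si and X.-H. Sun, *Randomized extended average block Kaczmarz for solving least squares*, SIAM J. Sci. Comput. 42 (2020).

[4] F. Schöpfer, D. A. Lorenz, L. Tondji and M. Winkler, *Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems*, Linear Algebra Appl. 652 (2022).

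[5] Z. Dong, A. Xiao, G. Yin and J. Yin, *A relaxed randomized averaging block extended Bregman-Kaczmarz method for combined optimization problems*, arXiv:2512.09825.

[6] Z. Dong, A. Xiao, G. Yin and J. Yin, *Adaptive randomized extended Bregman-Kaczmarz method for combined optimization problems*, arXiv:2601.11157.

[7] Q. Jin, X. Lu and L. Zhang, *Stochastic mirror descent method for linear ill-posed problems in Banach spaces*, arXiv:2207.06584.

[8] G. Blanchard and N. Mücke, *Optimal rates for regularization of statistical inverse learning problems*, Found. Comput. Math. 18 (2018).

[9] E. N. Epperly, G. Goldshlager and R. J. Webber, *Randomized Kaczmarz with tail averaging*, arXiv:2411.19877.

[10] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967).

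[12] M. Griebel and P. Oswald, *Stochastic subspace correction in Hilbert space*, arXiv:1712.02111.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Adv. Neural Inf. Process. Syst. 26 (2013).

[15] B. Hofmann, S. Kindermann and P. Mathé, *Penalty-based smoothness conditions in convex variational regularization*, J. Inverse Ill-Posed Probl. 27 (2019).

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
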